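# Relative Keys for Everyone: Explaining a Whole Context in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A relative key explains a prediction by a rule that no instance of a given context contradicts, and it can be found without access to the model. Known algorithms with a guarantee on key length scan the context for every key, so explaining all $m$ instances takes time quadratic in $m$. We show how to avoid this, and what it costs.

For $n$ discrete features and any fixed $\varepsilon\in(0,1)$, a deterministic algorithm computes keys for all instances in $\tilde O(n^2m^{2-\varepsilon})$ time. Each key is perfectly conformant on the context and within a factor $\ln m+O(n^\varepsilon\log n)$ of the shortest key of its instance. On a stream fixed in advance, a randomized algorithm maintains a growing key for each of the $t$ instances seen so far, with expected ratio $O((\log t+n^\varepsilon)\log n)$. Its expected amortized time per arrival is $t^{1-\varepsilon+\eta}\,\mathrm{poly}(n)$, for any fixed $\eta>0$. With polylogarithmically many features and small enough $\varepsilon$, both ratios asymptotically equal those of An and Cao's single-key algorithms.

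For ratio $\tilde O(n^\varepsilon)$, the exponent $2-\varepsilon$ is optimal among combinatorial algorithms under the combinatorial clique hypothesis. Under the hyperclique hypothesis, no algorithm has an exponent below $2-2\varepsilon$. Finally, if predictions are binary and every instance of the context has a formal explanation with at most $k$ features, time near-linear in $m$ suffices for keys of size $\tilde O(k)$.

## 1 INTRODUCTION

A feature explanation of a prediction $M(x)$ is a small set of features of $x$ that determines it. Formal explanations are valid on the whole feature space, but they require the model and are hard to compute. Heuristic ones are cheaper, but other predictions of the same model may contradict them. An and Cao [5] proposed *relative keys* as a way between the two. A relative key must be valid on a *context*, typically the predictions that a client has already received, so the client can compute it alone.

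They gave two algorithms for the general case. The greedy algorithm SRK finds a key within a logarithmic factor of the shortest. The online algorithm OSRK keeps a key valid as the context grows, and never retracts a feature. Both serve one chosen instance. A right to explanation, however, belongs to everyone who receives a decision.

**Example 1:** A bank has obtained $10^7$ loan decisions from a remote model and wants to attach a key to each. Running SRK for every decision examines on the order of $10^{14}$ pairs of applications. To keep the keys valid, the bank must also show each new application to $10^7$ copies of OSRK. It could sample the context, but a single unsampled application may contradict a key. It could list all features of each application, which is fast and conformant but explains nothing. □

Thus a larger context makes each key more trustworthy and also more expensive. The question is *whether perfect conformity and near-optimal succinctness force us to compare every instance with every other*.

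There is a reason to expect that they do. Under the Strong Exponential Time Hypothesis (SETH), merely *checking* $m$ proposed keys takes $m^{2-o(1)}$ time, even with $\log^2m$ features (Section 3.2). We show that good keys can nevertheless be found faster than arbitrary keys can be checked.

**Trading features for time.** The explainer chooses the keys, so it can choose keys that are easy to verify. We let each instance commit to a *filter* of $O(n^\varepsilon\log m)$ features. On every context, the filters can be chosen so that only $O(m^{2-\varepsilon})$ pairs of instances remain to be compared, and so that these pairs can be listed efficiently. An instance whose shortest key is too small to absorb a filter gets an optimal key from a table.

This gives the trade-off
$$\text{ratio }\tilde O(n^{\varepsilon})\qquad\text{in time}\qquad m^{2-\varepsilon}\,\mathrm{poly}(n,\log m).$$
Its two ends are the scan and the list of all features in Example 1. Under the combinatorial clique hypothesis, no combinatorial algorithm improves the exponent at any point in between.

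When $n\le(\log m)^a$, a polynomial speedup costs nothing in the leading term of the guarantee. For instance, with $\log^2m$ features, all keys are found within ratio $(1+o(1))\ln m$ in $O(m^{1.51})$ time.

**Contributions.**

- We formulate the problem of explaining a whole context. We prove conditional lower bounds for it, and an unconditional bound for filters (Section 3).
- We give a deterministic algorithm that attains the trade-off, and an index that explains a new instance without a scan (Section 4).
- We attain the same trade-off, up to an arbitrarily small loss in the exponent, while monitoring all keys of a stream fixed in advance (Section 5).
- For binary predictions, we show that near-linear time suffices when all instances have short formal explanations (Section 6).

## 2 PRELIMINARY AND RELATED RESEARCH

**Relative keys.** There are $n\ge2$ features $A_1,\dots,A_n$ with finite domains. Their product is the feature space $\mathcal X$, and a model $M$ assigns a prediction to each instance in $\mathcal X$. A context $\mathbf I\subseteq\mathcal X$ consists of $m\ge2$ instances, given with their predictions. Repeated instances are merged and share a key.

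Let $D(x,y)$ be the set of features on which $x$ and $y$ differ. We call $y$ a *rival* of $x$ if $M(y)\ne M(x)$. A feature set $E$ is a *key for $x$ relative to $\mathbf I$* if it meets $D(x,y)$ for every rival $y\in\mathbf I$. This is perfect conformity, the case $\alpha=1$ of [5]. A *formal explanation* is a key relative to $\mathcal X$.

Write $\mathrm{opt}(x)$ for the least size of a key relative to $\mathbf I$. A key $E$ is *$R$-bounded* if $|E|\le R\cdot\mathrm{opt}(x)$.

**Conventions.** A randomized algorithm must always return valid keys. Its running time, and the size of each key, are measured in expectation. The notation $\tilde O$ hides powers of $\log(mn)$, and $O^*$ also hides powers of $n$. Dictionaries are balanced search trees. Throughout, $\varepsilon\in(0,1)$ is a constant and $\rho=1-\varepsilon$.

**Two known tools.** Let $D_1,\dots,D_t$ be nonempty feature sets. A *hitting set* meets all of them. A *fractional* hitting set gives the features nonnegative weights so that each $D_j$ has weight at least 1; its size is the total weight.

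- *Greedy* [14]. A hitting set within a factor $1+\ln t$ of the minimum can be found in $O(n^2t)$ time. This is SRK.
- *Online hitting set* (OHS) [3, 7]. Suppose the sets are fixed in advance and revealed one at a time. A randomized algorithm maintains a growing hitting set, using $\mathrm{poly}(n)$ time per set. After $t$ sets, its expected size is $O(\log n\log(t+1))$ times the minimum fractional size. OSRK is a variant of it. Appendix A recalls the proof.

**Prior work.** Explanations valid on a dataset have also been studied by Rudin and Shaposhnik [18] and by Cooper and Amgoud [12]. When all predictions are distinct, they are teaching sets [13]. The algorithms in these works, like those of [5], process the dataset for each instance. Amgoud, Cooper and Debbaoui [4] derive all explanations from one surrogate decision tree, in order to make them mutually consistent. We know of no earlier algorithm that explains all instances in time $m^{2-\Omega(1)}\mathrm{poly}(n)$ with a per-instance guarantee comparable to ours.

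*(a) Partial match.* Checking a key is a partial-match query [17]. Branching on unpopular values and heavy–light decompositions of tries are established techniques for such queries [8, 11], and we use both. The difference is that our algorithm designs the queries, which lets it escape the SETH barrier for partial match. Our division of a stream into blocks follows Bentley and Saxe [6].

*(b) Approximation in subquadratic time.* Chen [9] showed, under SETH, that maximum inner product in dimension $n$ can be approximated in truly subquadratic time exactly for ratios $(n/\log m)^{\Omega(1)}$. Our threshold is of a similar kind, and we also identify the exponent for combinatorial algorithms. Creating a gap by making one copy of an input for each polynomial fingerprint is in the spirit of [2].

*(c) Decision trees.* Section 6 uses the pair-splitting potential for decision trees (see, e.g., [10]) and the majority-vote point of query complexity (see, e.g., [1]).

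## 3 EXPLAINING A WHOLE CONTEXT

We first introduce filters (Section 3.1), and then state the problem and its complexity (Section 3.2).

### 3.1 Filters

A *filter* for $x$ is a feature set $F$ that we commit to including in the key of $x$. An instance $y$ *survives* the filter if $y[F]=x[F]$.

The set $F\cup G$ is a key exactly when $G$ meets $D(x,y)$ for every surviving rival $y$. Some such $G$ has at most $\mathrm{opt}(x)$ features. A filter therefore lets us run Greedy or OHS on the survivors alone, at an additive cost of $|F|$ features.

One cannot give every instance a short filter with few survivors.

**Example 2:** Let the context consist of the zero vector and the $n$ unit vectors. Each unit vector is isolated by one feature. For the zero vector, a filter of $s$ features leaves $n-s$ unit vectors. □

We will prove that, in every context, instances like this zero vector are rare.

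### 3.2 Problem and Complexity

**Problem statement.** The *all relative keys* problem (ARK) is the following.

- **Input:** a context $\mathbf I$ with its predictions.
- **Output:** a key $E_x$ relative to $\mathbf I$ for every $x\in\mathbf I$.
- **Objective:** make every $E_x$ $R$-bounded, with $R$ as small as possible.

**Complexity.** We use three standard hypotheses, each for bounded-error randomized algorithms.

- *Combinatorial clique* [16, Hypothesis 1.3]. For no $k\ge3$ and $\delta>0$ does a combinatorial algorithm detect $k$-cliques in $N$-vertex graphs in $O(N^{k-\delta})$ time. As usual, "combinatorial" informally excludes fast matrix multiplication.
- *Hyperclique* [16, Hypothesis 1.4]. For no $k\ge4$ and $\delta>0$ does any algorithm do so in 3-uniform hypergraphs.
- *SETH*, through the following consequence [19]. For every $\delta>0$ there is a $c$ such that no $O(K^{2-\delta})$-time algorithm decides whether two lists of $K$ vectors in $\{0,1\}^{c\log K}$ contain an orthogonal pair, one from each list.

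**Theorem 1:** *Fix $\delta>0$. The following hold for ARK, even with Boolean features and binary predictions.*

1. *Under the combinatorial clique hypothesis, no combinatorial algorithm returns $\tilde O(n^\varepsilon)$-bounded keys in $O^*(m^{2-\varepsilon-\delta})$ time.*
2. *Under the hyperclique hypothesis, for $\varepsilon<1/2$, no algorithm returns $\tilde O(n^\varepsilon)$-bounded keys in $O^*(m^{2-2\varepsilon-\delta})$ time.*
3. *Under SETH, for every $b>0$ there is an $a$ such that no algorithm returns $(\log m)^b$-bounded keys in $O(m^{2-\delta})$ time on contexts with $n\le(\log m)^a$.* □

The three parts come from one construction, given in Appendix A. Part (1) is tight for every $\varepsilon$.

**Theorem 2:** *A deterministic combinatorial algorithm solves ARK in $\tilde O(n^2m^{2-\varepsilon})$ time with*
$$R=2+\ln m+\frac{2n^\varepsilon\ln(n+1)}{1-\varepsilon}.$$
*In particular, $R=(1+o(1))\ln m$ if $n\le(\log m)^a$ and $\varepsilon<1/a$.* □

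Section 4 gives the algorithm. For methods that list all survivors of their filters, the exponent is optimal without any hypothesis.

**Proposition 3:** *For every function $s(n)=n^{\varepsilon+o(1)}$ there are arbitrarily large Boolean contexts in which every choice of filters with at most $s(n)$ features leaves at least $m^{2-\varepsilon-o(1)}$ surviving rivals in total.* □

The proof is in Appendix A.

**Finding versus checking.** Given two lists of vectors, form a context from the vectors of the first list, predicted 1, and the complements of those of the second, predicted 0. Append a feature equal to the prediction, to keep the two classes disjoint. The original 1-coordinates of a vector in the first list form a key exactly when no vector of the second list is orthogonal to it. Under SETH, checking $m$ proposed keys therefore needs $m^{2-o(1)}$ time even when $n\le\log^2m$.

## 4 ALL KEYS IN SUBQUADRATIC TIME

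**Choosing filters.** Algorithm 1 reads the features of $x$ in a fixed order. It keeps a feature if that feature removes at least a $p$-fraction of the current survivors.

```
ALGORITHM 1: Filter
Input:  a nonempty set P of instances, and any instance x.
Output: a filter F for x, and the list L of its survivors in P.
1  F ← ∅;  L ← P;  p ← 1/(2n^ε);
2  for i = 1, ..., n do
3      L' ← { y ∈ L : y[A_i] = x[A_i] };
4      if L ≠ ∅ and |L'| ≤ (1 − p)|L| then
5          F ← F ∪ {A_i};  L ← L';
6  return (F, L);
```

**Lemma 4:** *(1) Every filter has at most $1+2n^\varepsilon\ln|P|$ features.*

*(2) Any $r$ distinct instances have at most $2|P|r^{\rho}$ survivors in total. The $r$ calls can be answered one at a time, in total time $\tilde O(nr+n|P|r^\rho)$.* □

**Proof:** (1) Suppose that $f\ge1$ features are kept. The list is nonempty before the last of them is kept, so $1\le|P|(1-p)^{f-1}$. Hence $f\le1+(\ln|P|)/p$.

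(2) After $i$ rounds, the list depends only on the prefix $u=x[A_1,\dots,A_i]$. Call it $L(u)$. We claim that, for each $i$,
$$\sum_{u\text{ of length }i}|L(u)|^{1/\varepsilon}\le2|P|^{1/\varepsilon},\tag{1}$$
where $u$ ranges over the prefixes of *all* instances of $\mathcal X$.

Fix $u$ of length $i-1$ with $L=L(u)\ne\emptyset$, and consider its extensions by a value of $A_i$. Call a value *dominant* if more than $(1-p)|L|$ members of $L$ have it. At most one value is dominant, since $p\le1/2$.

If none is dominant, the lists of the extensions are disjoint subsets of $L$. As $1/\varepsilon>1$, they contribute at most $|L|^{1/\varepsilon}$ to the sum.

Otherwise the dominant extension retains $L$. The other extensions have disjoint lists of total size less than $p|L|$. Together, all extensions contribute at most $(1+p^{1/\varepsilon})|L|^{1/\varepsilon}$.

Since $p^{1/\varepsilon}\le1/(2n)$, the sum grows over the $n$ rounds by a factor of at most $(1+1/(2n))^n<2$. This proves (1).

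By (1) and Hölder's inequality, every set $U$ of at most $r$ prefixes of equal length satisfies
$$\sum_{u\in U}|L(u)|\le r^{1-\varepsilon}\bigl(2|P|^{1/\varepsilon}\bigr)^{\varepsilon}\le2|P|r^\rho.\tag{2}$$
For length $n$, this bounds the number of survivors.

To answer the calls, store the visited prefixes in a trie. On the first visit to a prefix $u$, partition $L(u)$ by the value of the next feature, in $\tilde O(|L(u)|)$ time. Each later visit needs one lookup, as lists are passed by pointer. At most $r$ prefixes of each length are visited, so (2) gives the time bound. □

**Algorithm.** Put $k_0=\lfloor\rho\ln m/\ln(n+1)\rfloor$. At most $(n+1)^{k_0}\le m^\rho$ feature sets have size at most $k_0$. The algorithm has two steps.

1. Consider these sets $E$ in order of size, starting with the empty set. Group $\mathbf I$ by its projection on $E$. In each group with a single prediction, give $E$ to all members that have no key yet.
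2. For each remaining $x$, run Filter$(\mathbf I,x)$ and then Greedy on the surviving rivals. Return the union of the two feature sets.

**Proof of Theorem 2:** Step 1 takes $\tilde O(nm^{1+\rho})$ time. It returns a shortest key whenever $\mathrm{opt}(x)\le k_0$. Step 2 takes $\tilde O(n^2m^{1+\rho})$ time by Lemma 4. By Section 3.1, it returns valid keys with
$$|E_x|\le(1+\ln m)\,\mathrm{opt}(x)+1+2n^\varepsilon\ln m.\tag{3}$$
An instance that reaches step 2 has $\mathrm{opt}(x)\ge k_0+1$. Thus $\mathrm{opt}(x)\ge1$ and $\ln m<\mathrm{opt}(x)\ln(n+1)/\rho$. Substituting in (3) gives the stated ratio. □

**An index for new instances.** Inequality (1) covers the whole feature space, so the long lists can be prepared before any query is known.

**Corollary 5:** *Suppose that there are constantly many possible predictions, and let $1\le T\le m$. After $\tilde O(n^2T(m/T)^{1/\varepsilon})$ preprocessing, any $x\in\mathcal X$, given with its prediction, receives a key satisfying (3) in worst-case time $\tilde O(n^2T)$.* □

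**Proof:** Build the trie of Lemma 4 top down, partitioning every list longer than $T$. By (1), such lists have total length at most $2m^{1/\varepsilon}/T^{1/\varepsilon-1}$ on each level. At each full-length prefix with such a list, store the output of Greedy for every prediction consistent with $\mathbf I$. A query runs Filter until its list has at most $T$ members, and then runs Greedy. If this never happens, it uses the stored output. □

For $T=1$, this is an index of polynomial size with query time polylogarithmic in $m$.

## 5 ALL KEYS WITH A DYNAMIC CONTEXT

We now let the context grow. We state the result (Section 5.1), construct filters against instances that have not arrived (Section 5.2), and assemble the monitor (Section 5.3).

### 5.1 Monitoring Every Key

Distinct instances arrive one at a time with their predictions. The stream is fixed in advance, but neither it nor its length is known to the algorithm.

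- **Output:** after each arrival, a key for *every* instance seen so far, relative to all instances seen so far.
- **Constraint:** keys are *coherent* in the sense of [5], that is, features are added but never removed. The algorithm reports the additions.

Let $\mathrm{opt}_t(x)$ be the least size of a key for $x$ after $t$ arrivals.

**Theorem 6:** *For fixed $\varepsilon\in(0,1)$ and $\eta>0$, a randomized algorithm maintains coherent keys for all instances so that the following hold for every $t\ge2$.*

1. *Each of the first $t$ instances $x$ has a key of expected size $O((\log t+n^\varepsilon)\log n)\cdot\mathrm{opt}_t(x)$.*
2. *The expected total time is $O^*(t^{2-\varepsilon+\eta})$.* □

A monitor solves ARK, so Theorem 1 applies to it as well. If $n\le(\log t)^a$ and $\varepsilon\le1/a$, the ratio is $O(\log t\log n)$, which is the guarantee of OSRK for one key. If also $n\ge\log^2t$, Levin's lower bound for online set cover [15] shows that this ratio is optimal up to a factor $O(\log\log t)$, even for one key and unlimited time.

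### 5.2 Filtering the Future

Algorithm 1 inspects the instances that it is meant to remove, so it cannot deal with future arrivals. The next lemma achieves the same exponent by inspecting only the instances being explained.

**Lemma 7:** *Given a nonempty set $Q$ of instances, one can choose random filters $F_x$ for all $x\in Q$ in $\tilde O(n|Q|)$ time so that the following hold.*

1. *For each $x\in Q$, $\mathbb E|F_x|\le\log_2|Q|+n^\varepsilon(\ln|Q|)^\rho$.*
2. *For each fixed $y\in\mathcal X$, the set $\{x\in Q:y[F_x]=x[F_x]\}$ has expected size at most $|Q|^\rho$. It can be listed in expected time $\tilde O(n|Q|^\rho)$.* □

**Proof:** Build the trie of $Q$ in which nodes at depth $i-1$ branch on $A_i$. Let $W_v$ be the number of leaves below node $v$. At each internal node $v$, call one child $h(v)$ of largest weight *heavy*, and the others *light*. Let $w_v$ be the largest weight of a light child, or 0 if there is none. *Mark* each internal node independently with probability
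$$\pi_v=(w_v/W_v)^\rho.$$
The filter $F_x$ contains the feature of each node on the path of $x$ that is marked, or that the path leaves through a light child.

(1) A light step at least halves the weight, so the path has at most $\log_2|Q|$ light steps. At a heavy step,
$$w_v/W_v\le1-W_{h(v)}/W_v\le\ln(W_v/W_{h(v)}).$$
These ratios therefore sum to at most $\ln|Q|$ over the heavy steps. There are at most $n$ such steps, so Hölder's inequality bounds the sum of their $\pi_v$ by $n^{1-\rho}(\ln|Q|)^\rho$.

(2) Search the trie from the root. At a visited node $v$, visit the child carrying the value of $y$, if there is one. If $v$ is unmarked, visit the heavy child as well. An edge is blocked exactly when its value differs from that of $y$ and its feature belongs to the filters of the leaves below it. So the search reaches exactly the required leaves.

Condition on visiting $v$. This event depends only on the marks of proper ancestors of $v$. We claim that the expected sum of $W_u^\rho$ over the visited children $u$ is at most $W_v^\rho$. This is clear unless the value of $y$ leads to a light child, because otherwise at most one child is visited. In the remaining case the expectation is at most
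$$w_v^\rho+(1-\pi_v)W_{h(v)}^\rho\le w_v^\rho+(1-\pi_v)W_v^\rho=W_v^\rho.$$
By induction on the depth, the expected sum of $W_v^\rho$ over the visited nodes of any depth is at most $|Q|^\rho$. Every term is at least 1, and both bounds follow. □

### 5.3 The Monitor

Fix $J=\lceil1/\eta\rceil$. For $H=b^J$ with an integer $b\ge2$, we construct Monitor$(H)$. It maintains the keys of the first $H$ arrivals, however long the stream continues. It has two components.

**Filtered keys.** For $0\le j\le J$, divide the first $H$ arrivals into consecutive *blocks* of $b^j$ instances. These form a $b$-ary tree. Each block $B$ with parent $B^+$ has two structures.

- *Past.* When $B$ begins, let $P$ be the part of $B^+$ that precedes $B$. If $P\ne\emptyset$, use Lemma 4 to run Filter$(P,x)$ for each $x\in B$ on its arrival.
- *Future.* When $B$ is complete, apply Lemma 7 to $Q=B$. Query this structure with each later arrival in $B^+$.

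The root block has only a future structure, which is queried with every arrival after the $H$-th.

Let $F_x$ be the union of the filters that $x$ has received so far. There are at most $2J+1$ of them, so
$$\mathbb E|F_x|=O(n^\varepsilon\log H).\tag{4}$$
Each $x$ also runs its own copy of OHS, with independent random bits. Whenever a structure reports a rival $y$ as a survivor for $x$, this copy receives $D(x,y)$. Let $G_x$ be its current hitting set.

Every ordered pair $(x,y)$ of distinct instances, with $x$ among the first $H$, is handled by exactly one structure when the later of the two arrives. If $y$ arrives after the $H$-th instance, this is the root structure. Otherwise, take the smallest block containing both, and its child $B$ containing $x$. The pair is handled by the past or future structure of $B$.

In either case $y$ is reported, or it differs from $x$ on $F_x$. So $F_x\cup G_x$ is always a key.

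The input of each OHS copy depends on the stream and the filters, but not on that copy's random bits. It consists of fewer than $t$ sets, all met by a shortest key of $x$. Conditioning on the filters gives
$$\mathbb E|G_x|=O(\log n\log t)\cdot\mathrm{opt}_t(x).\tag{5}$$

**Short keys.** The cost (4) is too large when $\mathrm{opt}_t(x)$ is very small, so we withhold the filtered key in that case. Put $k_0=\lfloor\rho\ln H/\ln(n+1)\rfloor$, and call the at most $H^\rho$ feature sets of size at most $k_0$ *candidates*.

For each arrival $y$ and candidate $E$, update a table entry for the pattern $(E,y[E])$. The entry records a prediction, and whether the pattern is *mixed*, meaning that it has occurred with two different predictions. For an instance $x$ that has arrived, $E$ is a key exactly when $(E,x[E])$ is not mixed.

Divide the candidates into classes. Class 0 contains the empty set, and class $c\ge1$ contains those with size in $[2^{c-1},2^c)$. Each $x$ orders the candidates by class, and uniformly at random within each class. It *uses* the first candidate that is still a key, and registers at that pattern. When the pattern becomes mixed, $x$ moves on in its order, after all table updates for the current arrival are complete.

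Let $K_x$ be the union of the candidates that $x$ has used. We claim that
$$\mathbb E|K_x|=O(\log H)\cdot\mathrm{opt}_t(x).\tag{6}$$

Sort a class by the time at which its members cease to be keys for $x$, latest first. This order is determined by the stream. If the $r$-th member is ever used, then the first $r$ members are all keys at that moment. So it precedes the other $r-1$ in the random order, which has probability $1/r$.

Class $c$ has at most $(n+1)^{2^c}$ members. Hence at most $1+2^c\ln(n+1)$ of them are used in expectation, each with fewer than $2^c$ features. Moreover, class $c\ge1$ is used only if $2^{c-1}\le\kappa$, where $\kappa=\min\{\mathrm{opt}_t(x),k_0\}$. Summing over the classes gives $O(\kappa^2\log n)$. This proves (6), since $k_0\log n=O(\log H)$.

**The published key.** Monitor$(H)$ publishes $K_x$ while some candidate is a key for $x$. From then on it publishes $K_x\cup F_x\cup G_x$. The published set is always a key, and it only grows.

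**Proof of Theorem 6:** The second case occurs exactly when $\mathrm{opt}_t(x)>k_0$, a condition that does not depend on the random bits. Then $\log H=O(\log n)\cdot\mathrm{opt}_t(x)$. By (4)–(6), the expected size of the published key is always
$$O(\log H+n^\varepsilon\log n+\log n\log t)\cdot\mathrm{opt}_t(x).\tag{7}$$

Now consider time. By Lemmas 4 and 7, the two structures of a non-root block of size $b^j$ take $O^*(b^{j+1}b^{j\rho})$ expected time, including the OHS work that they cause. There are $H/b^j$ such blocks. Summing over $j<J$ gives $O^*(bH^{1+\rho})$, which is $O^*(H^{1+\rho+\eta})$.

The root structure takes $O^*(H)$ time to build. Together with the pattern table, it takes $O^*(H^\rho)$ expected time per arrival. Each of the first $H$ instances passes through its candidate order at most once. So Monitor$(H)$ processes $t$ arrivals in expected time
$$O^*(H^{1+\rho+\eta}+tH^\rho).\tag{8}$$

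Finally, let $H_0=0$ and $H_i=2^{iJ}$ for $i\ge1$. At arrival $H_{i-1}+1$, start Monitor$(H_i)$ and replay the earlier arrivals to it. Use its keys, permanently, for the instances numbered $H_{i-1}+1,\dots,H_i$. Every monitor started by time $t$ has $H_i\le2^Jt=O(t)$. Thus (7) gives part (1), and summing (8) over these monitors gives part (2). □

## 6 MODELS WITH SHORT FORMAL EXPLANATIONS

Theorem 1 concerns guarantees that compare each key with the optimum of its own instance. If the model has a short formal explanation for *every* instance of the context, the client can approach that common bound much faster. It still needs no access to the model.

**Theorem 8:** *Suppose that predictions are binary and that every instance of the context has a formal explanation with at most $k$ features, where $k\ge1$ need not be known.*

1. *Keys of size at most $4k\ln m$ can be computed for all instances deterministically in $\tilde O(n^2m)$ time.*
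2. *On a stream of such instances fixed in advance, coherent keys of expected size $O(k\log n\log^3t)$ can be maintained for all instances in total time $O^*(t)$.* □

**Proof:** Fix such a formal explanation $C_x$ for each $x$. We use one property:

(∗) If $x$ and $y$ are rivals, they differ on a feature of $C_x\cap C_y$.

Otherwise some instance of $\mathcal X$ would agree with $x$ on $C_x$ and with $y$ on $C_y$, and would have both predictions.

(1) Build a decision tree. Consider a node whose two prediction classes $S_0,S_1$ are both nonempty. Branch on the feature that minimizes the largest value of $|S_0||S_1|$ among the children. We claim that in every child this product is at most $1-1/(2k)$ times its value at the node.

If not, each feature $A_i$ has a value $z_i$ shared by more than a $(1-1/(2k))$-fraction of each class. Draw $x\in S_0$ and $y\in S_1$ independently and uniformly. The probability that $x$ differs from $z$ somewhere on $C_y$ is less than $1/2$. So is the probability that $y$ differs from $z$ somewhere on $C_x$. Hence some $x$ and $y$ both agree with $z$ on $C_x\cap C_y$, contradicting (∗).

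The product is at most $m^2/4$ at the root, so the depth is at most $1+2k\ln(m^2/4)\le4k\ln m$. The features on the path of an instance form its key. There are at most $n$ levels, each built in $\tilde O(nm)$ time.

(2) We describe a procedure Sep$(S)$. It separates a nonempty set $S$ with one prediction from arriving instances $y$ with the other.

*The chain.* Let $z$ take a most frequent value in $S$ on each feature. An instance *deviates* on a feature if it differs from $z$ there. Compute a greedy list of features: repeatedly take the feature on which the most members of $S$ deviate for the first time, until at least half have deviated. Let $\lambda$ be its length, with $\lambda=\infty$ if half is never reached.

Sep$(S)$ grows a *chain* of features, initially empty and open. While it is open, each $y$ sends $D(y,z)$ to a private copy of OHS, whose new features are appended to the chain. There are two exceptions: $D(y,z)$ is empty, or the OHS set now has more than $\lambda$ features. In either case we append the greedy list instead and *close* the chain. If $D(y,z)$ is empty then $z=y\notin S$, so $\lambda$ is finite in both cases.

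*Recursion.* Each member of $S$, and each $y$, adds to its key the chain up to and including its first deviation. If it has none, it adds the whole chain. Group the instances by the position and value of their first deviation. Once the chain is closed, those with no deviation form one more group. Every $y$ receives a group as soon as it is processed, and assignments are permanent.

If $y$ and $x\in S$ do not share a group, both keys contain a feature on which they differ. Each group contains at most $|S|/2$ members of $S$. If it contains any, we run Sep on them and pass it the arrivals of that group. The recursion has depth at most $1+\log_2|S|$ and separates all pairs.

*Length of a chain.* A chain has at most $2\lambda$ features. Suppose that, for some $y$, at least three quarters of $S$ deviate somewhere on $C_y$. Until half of $S$ has deviated, some feature of $C_y$ then adds at least $|S|/(4k)$ members. So $\lambda\le2k$.

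Otherwise, for every $y$, at least a quarter of the $x\in S$ agree with $z$ on $C_y$. By (∗), each such $C_x$ meets $D(y,z)$. The weights
$$f_i=4\,|\{x\in S:A_i\in C_x\}|/|S|$$
therefore form a fractional hitting set of size at most $4k$, and no $D(y,z)$ is empty. The chain is then at most twice as long as the set that OHS would hold after receiving all the sets $D(y,z)$. In both cases its expected length is $O(k\log n\log t)$.

The input of a recursive call is determined by the stream and the random bits of its ancestors. This bound thus applies conditionally at each depth. So Sep adds $O(k\log n\log^2t)$ features to any given key in expectation.

*The stream.* Divide time into dyadic blocks. When a left child block is complete, start Sep on each of its nonempty prediction classes, and feed it the rivals that arrive in the sibling block. Every pair of rivals meets in one of these runs, and each instance takes part in $O(\log t)$ runs. This gives the size bound. Each instance occurs in $O(\log^2t)$ recursive calls, at a cost of $O^*(1)$ in each. □

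## 7 CONCLUSION

Perfect conformity does not require comparing every instance with every other. A ratio of $\tilde O(n^\varepsilon)$ saves a factor of about $m^\varepsilon$ in time, both for a fixed context and for monitoring all keys of a stream. With polylogarithmically many features, a polynomial saving is possible while keeping the asymptotic guarantees of An and Cao. For combinatorial algorithms, the trade-off is optimal under the combinatorial clique hypothesis.

Our results are asymptotic, and we have not evaluated the algorithms experimentally. Two questions remain. For unrestricted algorithms and $\varepsilon<1/2$, the hyperclique hypothesis places the best exponent between $2-2\varepsilon$ and $2-\varepsilon$, and we do not know where it lies. Also, the monitor of Theorem 6 may use memory comparable to its running time. We do not know whether near-linear memory suffices.

## APPENDIX A: PROOFS

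### Proof of Theorem 1

All three reductions pass through the following problem. We are given a family $\mathcal S$ of nonempty sets with union $[\ell]$, a set of tuples $\mathcal V\subseteq[N]^\ell$, and a list $\mathcal B$ of *tests*. A test $B$ specifies a set $U_{B,S}\subseteq[N]^S$ for each $S\in\mathcal S$. A tuple $v$ *passes* $B$ if its projection $v_S$ lies in $U_{B,S}$ for every $S$. The question is whether some tuple passes some test.

**Lemma A:** *Let $q$ be a prime and $d\ge1$ an integer with $q^d\ge N$. There is an explicit Boolean context with*
$$n=q+\sum_{S\in\mathcal S}N^{|S|},\qquad|\mathcal V|\le m\le|\mathcal V|+|\mathcal B|\,q^{\ell+1},$$
*containing an instance $x_v$ for each $v\in\mathcal V$, such that:*

- *if $v$ passes no test, then $\mathrm{opt}(x_v)\le|\mathcal S|$;*
- *if $v$ passes some test, then $\mathrm{opt}(x_v)\ge q/d$.* □

**Proof:** Assign distinct polynomials $g_1,\dots,g_N$ of degree less than $d$ over $\mathbb F_q$ to the elements of $[N]$. There is a feature $(S,u)$ for each $S\in\mathcal S$ and $u\in[N]^S$, and a *tag* feature for each $r\in\mathbb F_q$.

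The instance $x_v$ is predicted 1. It has value 1 exactly on the features $(S,v_S)$.

For each test $B$, each $r\in\mathbb F_q$ and each $\sigma\in\mathbb F_q^\ell$, add an instance $y_{B,r,\sigma}$ predicted 0. Among the tags, it has value 1 only on $r$. It has value 1 on $(S,u)$ exactly when
$$u\in U_{B,S}\quad\text{and}\quad g_{u_j}(r)=\sigma_j\ \text{ for all }j\in S.$$
The tags ensure that no instance receives both predictions.

If $v$ passes no test, every rival has value 0 on some $(S,v_S)$. These $|\mathcal S|$ features therefore form a key.

Suppose that $v$ passes $B$. For each $r$, let $y_r=y_{B,r,\sigma}$ with $\sigma_j=g_{v_j}(r)$. We count how many of these $q$ rivals a single feature separates from $x_v$.

- A feature $(S,v_S)$ separates none.
- A tag separates one.
- A feature $(S,u)$ with $u\ne v_S$ has $u_j\ne v_j$ for some $j\in S$. It separates $y_r$ only if $g_{u_j}(r)=g_{v_j}(r)$, which holds for fewer than $d$ values of $r$.

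Every key therefore has at least $q/d$ features. □

Each instance of Lemma A can be written down in $O^*(1)$ time. Now suppose that an algorithm returns $R$-bounded keys, and that
$$q\ge2dR|\mathcal S|.\tag{9}$$
Run it independently $\lceil\log_2(3m)\rceil$ times. Answer yes if some $x_v$ receives a key of size at least $q/d$ in every run. A passing tuple always does. By Markov's inequality, any other tuple does so in one run with probability at most $1/2$. Hence the answer is wrong with probability at most $1/3$.

**Parts (1) and (2).** Let $h=2$ or $h=3$, respectively, and put $\beta=(h-1)\varepsilon<1$. Assume an algorithm with time $O^*(m^{2-\beta-\delta})$. By decreasing $\delta$, we may assume $\delta\le1-\beta$. For a large constant $\ell$, put
$$\ell'=\lfloor\ell-(\beta+\delta/2)(\ell+1)\rfloor,\qquad k=\ell+\ell'\ge\ell(2-\beta-\delta/2)-2.$$
We take $\ell$ large enough that $\ell'\ge h$, and detect $k$-cliques in an $h$-uniform hypergraph on $[N]$.

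Let $\mathcal V$ be the set of ordered $\ell$-cliques, $\mathcal B$ the set of $\ell'$-cliques, and $\mathcal S$ the family of all $(h-1)$-subsets of $[\ell]$. Let $U_{B,S}$ contain the tuples of $h-1$ distinct vertices outside $B$ that form a clique together with $B$.

Every $h$-subset of $v\cup B$ lies in $v$ or in some $v_S\cup B$. So $v$ passes $B$ exactly when their union is a $k$-clique.

Choose a prime $q\in[N^{\beta+\delta/2},2N^{\beta+\delta/2}]$ and put $d=\lceil1/\beta\rceil$. Then $n=O(N^{h-1})$ and, by the choice of $\ell'$, the construction lists $O(N^\ell)$ instances. The ratio is $R=\tilde O(N^\beta)$, so (9) holds for large $N$.

The total time, including the construction, is $O(N^{\ell(2-\beta-\delta)+c})$ for some $c$ independent of $\ell$. For $\ell\ge2(c+3)/\delta$, this is $O(N^{k-1})$. The reduction is combinatorial, so the corresponding hypothesis fails.

**Part (3).** We may assume $\delta<1$. Let $c$ be the orthogonal-vectors constant for the exponent $2-\delta/2$, and put $\lambda=\log_2K$. We may assume that the $K$ vectors of the first list are distinct: append identifiers to them, append zeros to the second list, and increase $c$ accordingly.

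Choose a prime $q\in[\lambda^{b+2},2\lambda^{b+2}]$ and put
$$\ell=\Bigl\lfloor\frac{\delta\lambda}{5\log_2q}\Bigr\rfloor-1.$$
Then $q^{\ell+1}\le K^{\delta/5}$, and $\ell\ge\delta\lambda/(6\log_2q)$ for large $K$.

Split the coordinates into $\ell$ blocks of $\lceil c\lambda/\ell\rceil$ bits, padding with zeros. A block takes $N\le2q^{6c/\delta}$ values, so we can use $d=\lceil6c/\delta\rceil+1$. Let $\mathcal V$ be the first list, and let $\mathcal S$ consist of the singletons. Each vector of the second list defines a test that accepts, in each block, the values orthogonal to its own. Passing a test means being orthogonal to its vector.

We have $K\le m\le2K^{1+\delta/5}$. Also $n=q+\ell N\le(\log m)^a$ for a constant $a$ depending only on $b$ and $\delta$. Condition (9) holds for large $K$, since $R|\mathcal S|=O(\lambda^{b+1})$.

An $O(m^{2-\delta})$-time algorithm would thus decide orthogonal vectors in time $\tilde O(K^{(1+\delta/5)(2-\delta)})=O(K^{2-\delta/2})$, contradicting SETH. □

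### Proof of Proposition 3

Fix an integer $\ell\ge2/(1-\varepsilon)$. Take $n=\ell N$ Boolean features, in $\ell$ groups of $N$, and write $s=s(n)$. The instances predicted 1 are the $N^\ell$ vectors with exactly one 1 in each group. Add $N^\ell$ random instances predicted 0, whose features are independently 1 with probability $p=1/(2s)$.

A random instance equals any fixed vector with probability at most $(1-p)^n\le\exp(-n^{1-\varepsilon-o(1)})$. So all $m=2N^\ell$ instances are distinct with probability $1-o(1)$.

Fix an instance $x$ predicted 1 and a filter $F$ with $|F|\le s$. A random instance survives with probability at least $p^\ell(1-p)^s\ge p^\ell/2$. The expected number of surviving rivals is therefore at least
$$\mu=(Np)^\ell/2=N^{\ell(1-\varepsilon)-o(1)}\ge N^{2-o(1)}.$$
By the Chernoff bound, fewer than $\mu/2$ survive with probability at most $e^{-\mu/8}$. There are at most $N^\ell2^n=e^{O(N)}$ pairs $(x,F)$. With probability $1-o(1)$, each of them leaves at least $\mu/2$ rivals. Every choice of filters then leaves at least $N^\ell\mu/2=m^{2-\varepsilon-o(1)}$ in total. □

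### The Online Hitting Set Bound

We recall the standard argument [3, 7]. Start with weights $w_i=1/n$. When $D_j$ arrives, double the weights in $D_j$ for as long as their sum is below 1. Each doubling adds less than 1 to the total weight, and no weight reaches 2.

Let $f$ be a fractional hitting set of size $|f|$. The quantity $\sum_if_i\log_2(nw_i)$ starts at 0, rises by at least 1 with each doubling, and never exceeds $|f|\log_2(2n)$. So the total weight is at most $1+|f|\log_2(2n)$.

Draw independent uniform thresholds $\theta_i\in[0,1]$ at the start. After updating the weights for $D_j$, select every feature with $\theta_i\le2w_i\ln(j+1)$. The set $D_j$ is missed with probability at most $(j+1)^{-2}$, in which case we select any of its features. After $t$ sets, the expected size is at most $2\ln(t+1)\,(1+|f|\log_2(2n))+1$. □
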